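\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Search}{\mathrm{Search}}

\title{Describing all solutions of max-plus two-sided linear systems by few min-plus linear sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The finite solutions of a max-plus two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$ form a finite union of min-plus linear sets. Let $\gamma$ be the least number of sets in such a union. Ooga, Nishida and Watanabe treated the case $\gamma=1$. We show that every integer system can be solved completely in time quasi-polynomial in its size and $\gamma$. More precisely, let $A$ and $B$ be $m\times n$ matrices, let $N=2mn^2$, and let $\omega\le\gamma$ be the largest number of solutions no two of which lie in a common min-plus linear set of solutions. Up to a polynomial in the input length, we compute a basis in time $N^{O(\log 2\omega)}$ and a decomposition into min-plus linear sets in time $N^{O(\log N\log 2\omega)}$. In particular, $\gamma\le N^{O(\log N\log 2\omega)}$. Neither the decomposition time nor this inequality can be made polynomial: the former would imply $\mathrm{P}=\mathrm{NP}$, and there are systems with $\gamma\ge N^{\Omega(\log\omega)}$.
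\end{abstract}

{\it 2020MSC}: 15A80, 15A06, 52A30, 68Q25

\section{Introduction}

In the max-plus algebra, the sum of two elements of $\R\cup\{-\infty\}$ is their maximum and the product is their ordinary sum. Linear equations over this algebra express synchronization. For example, a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$ asks for starting times at which two production lines finish each of their products simultaneously~\cite{Butkovic}.

The problem of finding one solution is now well understood. The alternating method~\cite{CGB} finds one in pseudo-polynomial time for integer matrices. Solvability is equivalent to a mean payoff game~\cite{AGG}, and such games were recently shown by OpenAI to be solvable in strongly polynomial time; see~\cite{Comin} for a proof with explicit bounds.

Much less is known about finding all solutions. A generating set can be computed by elimination~\cite{BH} or by the tropical double description method~\cite{AGGo}. Lorenzo and de la Puente~\cite{LP} write the solution set as a union of polyhedra defined by difference inequalities. Both descriptions may be exponentially long, so one would like an algorithm that is fast whenever a short description exists. For bases there is a recent obstacle. Babin~\cite[Corollary 7.4]{Babin} proved that the irreducible closed sets of an implicational base cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. If an implication $K\to j$ is written as $x_j\le\max_{k\in K}x_k$, these sets correspond to the basis vectors of a two-sided system.

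Ooga, Nishida and Watanabe~\cite{ONW} proposed to study the solution set through the dual, min-plus, structure. They compute the min-plus linear closure of a projectively bounded solution set by the alternating method. This solves the system completely when the solution set is itself min-plus linear, and they give a sufficient condition for that to happen. Such solution sets are the polytropes of tropical convexity~\cite{JoK,JK}. However, as soon as two min-plus linear sets are needed, the closure contains vectors that are not solutions.

Our aim is to carry out the min-plus description for every system. Let $S$ be the set of finite solutions, and let $\gamma$ be the least number of min-plus linear sets whose union is $S$. Call two solutions incompatible if some min-plus combination of them is not a solution, and let $\omega$ be the largest number of pairwise incompatible solutions. Clearly $\omega\le\gamma$. For $m\times n$ matrices and $N=2mn^2$, we prove that
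\begin{align}
\gamma\le N^{O(\log N\log 2\omega)}. \label{main}
\end{align}
A decomposition of this size can be computed within the same bound, up to a polynomial in the input length (Theorem~\ref{thm:main}). A basis can be computed faster, with the exponent $O(\log 2\omega)$ (Theorem~\ref{thm:basis}). Thus, whenever the solutions have a short min-plus description, all of them can be found in quasi-polynomial time. No assumption of boundedness, general position or fixed dimension is made, and $\gamma$ and $\omega$ need not be known. We are not aware of an earlier bound of this kind.

We also show that quasi-polynomial bounds are the right ones. There are systems with $\gamma\ge N^{\Omega(\log\omega)}$ (Theorem~\ref{thm:gap}), and no algorithm finds a decomposition in time polynomial in the input length and $\gamma$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). For systems of inequalities $x_j\le\max(c+x_k,c'+x_l)$, the optimal exponent in \eqref{main} is of order $\log 2\omega$. For general systems, we do not know whether the factor $\log N$ is needed.

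The parameters $\gamma$ and $\omega$ are modelled on two classical measures of non-convexity. For closed sets in the plane, the number of convex pieces is bounded in terms of the number of pairwise invisible points~\cite{Valentine,MV}, whereas no such bound exists in $\R^4$; see~\cite{Cibulka}. Inequality \eqref{main} is a min-plus counterpart that holds in all dimensions and involves the size of the system. Our search tree borrows two ideas. The recursion with a decreasing budget is that of Ehrenfeucht and Haussler~\cite{EH} for decision trees. Branching on the only satisfied term of a clause is modelled on algorithms for hypergraph transversals, in particular that of Boros and Makino~\cite{BM}. The tree yields a basis but not yet a decomposition. The main further step is to show that each solution is certified by $O(\log N)$ paths of the tree, and that these paths can be merged by inspecting only $O(\log N\log 2\omega)$ coordinates of the solution.

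Section 2 fixes the notation. Section 3 expresses $\gamma$ and $\omega$ in terms of the inequalities of the system. In Section 4, we construct the search tree and compute a basis. Section 5 contains the decomposition theorem, and Section 6 contains the lower bounds.

\section{Max-plus algebra}

\subsection{Max-plus and min-plus linear sets}

Let $\varepsilon=-\infty$ and $\R_{\max}=\R\cup\{\varepsilon\}$. We write
\[
a\oplus b=\max(a,b),\qquad a\oplus' b=\min(a,b),\qquad a\otimes b=a+b,
\]
and extend these operations to vectors and matrices in the usual way~\cite{Butkovic}. Vectors are ordered entrywise, and a vector is finite if it belongs to $\R^n$. We put $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm.

A max-plus subspace is a subset of $\R_{\max}^n$ closed under $\oplus$ and scalar multiplication. From a finite generating set, a basis is obtained in polynomial time by repeatedly deleting a vector that is a combination of the others. The basis is unique up to scalar multiples~\cite{BSS}.

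We call $P\subset\R^n$ \emph{min-plus linear} if $\bm{x}\oplus'\bm{y}\in P$ and $\lambda\otimes\bm{x}\in P$ for all $\bm{x},\bm{y}\in P$ and $\lambda\in\R$. A set defined by difference inequalities $x_k\ge x_l+c$ is min-plus linear and is also closed under $\oplus$.

\subsection{Zones}

A \emph{zone} is a subset of $\Z^n$ defined by finitely many inequalities $y_k\ge y_l+c$ with $c\in\Z$. Zones are closed under $\oplus$, $\oplus'$ and multiplication by integer scalars. For a nonempty zone $Q$, let
\[
g^Q_{kl}=\inf\{y_k-y_l\mid \bm{y}\in Q\}\in\Z\cup\{\varepsilon\},\qquad \bm{g}^Q_l=(g^Q_{1l},\dots,g^Q_{nl})^T .
\]
The matrix $(g^Q_{kl})$ is the Kleene star of the defining inequalities. A shortest path computation decides whether $Q$ is empty and, if it is not, finds this matrix and a point of $Q$.

The vector $\bm{g}^Q_l$ satisfies the defining inequalities of $Q$, its $l$th entry is $0$, and $y_l\otimes\bm{g}^Q_l\le\bm{y}$ for all $\bm{y}\in Q$. For $\bm{y}\in Q$, $J\subset[n]$ and an integer $\lambda\ge0$, define
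\begin{align}
\bm{y}[J,\lambda]=(-\lambda)\otimes\bm{y}\oplus\bigoplus_{l\in J}y_l\otimes\bm{g}^Q_l . \label{lower}
\end{align}
It follows that $\bm{y}[J,\lambda]$ belongs to $Q$, is at most $\bm{y}$, and agrees with $\bm{y}$ on $J$.

\section{Max-plus two-sided systems}

\subsection{Min-plus linear sets of solutions}

Let $A=(a_{ij})$ and $B=(b_{ij})$ be $m\times n$ matrices over $\Z\cup\{\varepsilon\}$ with total bit length $L$. We consider
\begin{align}
A\otimes\bm{x}=B\otimes\bm{x}. \label{sys}
\end{align}
Its solutions form a max-plus subspace $S(A,B)\subset\R_{\max}^n$, and we put $S=S(A,B)\cap\R^n$. The reduction to mean payoff games in~\cite{AGG}, together with~\cite[Theorem 1]{Comin}, gives the following.

\begin{proposition}[\cite{AGG,Comin}]\label{oracle}
The set of indices $j$ such that $x_j\ne\varepsilon$ for some $\bm{x}\in S(A,B)$ can be computed in time $\poly(L)$. In particular, one can decide in this time whether $S$ is empty.
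\end{proposition}

We use this result only for running times. After deleting the variables that equal $\varepsilon$ in every solution, we may assume that $S\neq\emptyset$, and we do so from now on.

\begin{definition}
The number $\gamma=\gamma(S)$ is the least number of min-plus linear sets whose union is $S$. Two vectors $\bm{x},\bm{y}\in S$ are \emph{incompatible} if $\bm{x}\oplus'(\lambda\otimes\bm{y})\notin S$ for some $\lambda\in\R$. The number $\omega=\omega(S)$ is the largest size of a set of pairwise incompatible vectors of $S$.
\end{definition}

The $i$th equation of \eqref{sys} says that $a_{ij}+x_j\le\max_k(b_{ik}+x_k)$ whenever $a_{ij}\neq\varepsilon$, and the same with $A$ and $B$ exchanged. Hence \eqref{sys} is equivalent to a family of at most $2mn$ \emph{clauses}
\[
x_{h(r)}\le\max_{k\in K_r}(c_{rk}+x_k),\qquad r\in R,
\]
where $c_{rk}\in\Z$ and $\emptyset\ne K_r\subset[n]$. We exclude the trivial case $R=\emptyset$. The index $h(r)$ is the \emph{head} of $r$, and the inequalities $x_{h(r)}\le c_{rk}+x_k$, $k\in K_r$, are its \emph{terms}. A clause holds if and only if one of its terms holds. The numbers of variables, clauses and terms are all at most
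\[
N=2mn^2 .
\]
Conversely, an inequality $x_j\le f(\bm{x})$ with $f$ max-plus linear is the equation $x_j\oplus f(\bm{x})=f(\bm{x})$. We call \eqref{sys} a \emph{two-term system} if every clause has at most two terms or has an identically true term.

A \emph{selection} $\sigma$ is a choice of one term from each clause; it corresponds to a positional strategy in the associated game. Let $P_\sigma\subset\R^n$ be the set on which all the chosen terms hold. Every $P_\sigma$ is a min-plus linear subset of $S$, and $S$ is the union of all of them.

\begin{lemma}\label{prime}
\begin{enumerate}
\item[(i)] Let $X$ be a min-plus linear set or a zone. If every term of a clause $r$ fails at some point of $X$, then $r$ fails at some point of $X$.
\item[(ii)] Every min-plus linear subset of $S$ is contained in some $P_\sigma$.
\item[(iii)] Two vectors of $S$ are incompatible if and only if some clause has no term that holds at both.
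\end{enumerate}
\end{lemma}
\begin{proof}
For each term of $r$, take a point of $X$ at which it fails, scaled so that the entry $h(r)$ is $0$. All terms fail at the minimum of these points. This proves (i), and (ii) follows. If every clause has a term that holds at both $\bm{x}$ and $\bm{y}$, then these vectors lie in a common $P_\sigma$, so they are not incompatible. If $r$ has no such term, then $r$ fails at $\bm{x}\oplus'(\lambda\otimes\bm{y})$ for $\lambda=x_{h(r)}-y_{h(r)}$.
\end{proof}

Thus $\gamma$ is the least number of sets $P_\sigma$ that cover $S$.

\begin{example}
Consider the following matrices from~\cite{ONW}:
\[
A=\begin{pmatrix}0&1&-1\\0&-5&-5\\0&4&6\\0&3&-2\end{pmatrix},\qquad
B=\begin{pmatrix}0&-1&-1\\0&-4&-3\\-1&1&6\\-1&3&-3\end{pmatrix}.
\]
The last three equations are equivalent to
\[
\max(x_2-4,x_3-3)\le x_1,\quad \max(x_1,x_2+4)\le x_3+6,\quad \max(x_1,x_3-2)\le x_2+3,
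\]
which define a min-plus linear set. The first equation says that $x_2\le x_1-1$ or $x_2\le x_3-2$, so $\gamma\le2$. The solutions $\bm{x}=(0,1,3)^T$ and $\bm{y}=(0,-1,0)^T$ are incompatible, because $\bm{x}\oplus'(2\otimes\bm{y})=(0,1,2)^T\notin S$. Hence $\omega=\gamma=2$.
\end{example}

\subsection{Reduction to integer solutions}

Multiplying all finite entries of $A$ and $B$ by $n$, in the ordinary sense, dilates $S(A,B)$ and each $P_\sigma$ by the factor $n$. It changes neither $\gamma$ nor $\omega$. In Sections 4 and 5, we therefore assume that every $c_{rk}$ is divisible by $n$.

\begin{lemma}\label{integer}
Under this assumption, a family of sets $P_\sigma$ that covers $S\cap\Z^n$ covers $S$.
\end{lemma}
\begin{proof}
Given $\bm{x}\in S$, write $x_j=nq_j+f_j$ with $q_j\in\Z$ and $0\le f_j<n$. Put $x'_j=nq_j+|\{k\mid f_k<f_j\}|$. Let $c$ be a multiple of $n$. Each of the inequalities $x_j-x_k\le c$ and $x'_j-x'_k\le c$ holds if and only if either $n(q_j-q_k)<c$, or $n(q_j-q_k)=c$ and $f_j\le f_k$. Hence the integer vector $\bm{x}'$ satisfies exactly the same terms as $\bm{x}$.
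\end{proof}

For a zone $Q$ and a term $a$, we write $Q\cap a$ and $Q\setminus a$ for the sets of points of $Q$ at which $a$ holds and fails, respectively. Both are zones. Every zone used below is defined by polynomially many inequalities of length $\poly(L)$. Rounding all entries of a vector down preserves each inequality $x_k\ge x_l+c$ with $c\in\Z$. Therefore Proposition~\ref{oracle}, applied to \eqref{sys} and the inequalities of $Q$, decides in time $\poly(L)$ whether $S\cap Q$ is empty.

\section{A search tree and a basis of the solution space}

\subsection{Critical zones}

\begin{definition}
A clause $r$ is \emph{open} on a zone $Q$ if none of its terms holds on the whole of $Q$. For a term $a$ of such a clause, the \emph{critical zone} $C(Q,a)$ consists of the points of $Q\cap a$ at which every term $b$ of $r$ with $Q\cap b\neq Q\cap a$ fails.
\end{definition}

A term of $r$ that holds at a point of $C(Q,a)$ fails everywhere on $Q\setminus a$. By Lemma~\ref{prime}(iii), we obtain the following.

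\begin{lemma}\label{cross}
Every vector of $S\cap C(Q,a)$ is incompatible with every vector of $S\cap(Q\setminus a)$.
\end{lemma}

The next lemma shows that one cannot descend from a solution to a non-solution without meeting a critical zone.

\begin{lemma}\label{descent}
Let $Q$ be a zone, $\bm{y}\in S\cap Q$ and $\bm{z}\in Q\setminus S$, with $\bm{z}\le\bm{y}$. Then there are a term $a$ of a clause open on $Q$ and a vector $\bm{u}\in S\cap C(Q,a)$ such that $\bm{z}\le\bm{u}\le\bm{y}$.
\end{lemma}
\begin{proof}
Only finitely many integer vectors lie between $\bm{z}$ and $\bm{y}$. Let $\bm{u}$ be minimal among those in $S\cap Q$. Let $\bm{v}$ be maximal among the points of $Q$ with $\bm{z}\le\bm{v}\le\bm{u}$ and $\bm{v}\ne\bm{u}$; the vector $\bm{z}$ is one such point. Then $\bm{v}\notin S$. The vector $\bm{v}\oplus(-1)\otimes\bm{u}$ is also such a point, so it equals $\bm{v}$. Hence $\bm{v}$ is obtained from $\bm{u}$ by subtracting $1$ from the entries in a nonempty set $U\subset[n]$.

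We claim that $w_k-w_l=u_k-u_l$ for all $\bm{w}\in Q$ and $k,l\in U$. Otherwise, after exchanging $k$ and $l$ if necessary and scaling $\bm{w}$, we have $w_k=u_k$ and $w_l<u_l$. The vector $\bm{v}\oplus(\bm{w}\oplus'\bm{u})$ belongs to $Q$ and lies between $\bm{v}$ and $\bm{u}$. Its $k$th entry is $u_k$ and its $l$th entry is $u_l-1$. This contradicts the maximality of $\bm{v}$.

Let $r$ be a clause that fails at $\bm{v}$; it is open on $Q$. If the term of $r$ with index $k$ holds at $\bm{u}$, then, since it fails at $\bm{v}$, we have $k\in U$ and $c_{rk}+u_k=u_{h(r)}$. For two such indices $k$ and $l$, the claim gives $c_{rk}+w_k=c_{rl}+w_l$ for all $\bm{w}\in Q$. Thus all terms of $r$ that hold at $\bm{u}$ define the same subset of $Q$. If $a$ is one of them, then $\bm{u}\in C(Q,a)$.
\end{proof}

\subsection{Construction of the tree}

The following procedure takes a zone $Q$ and an integer budget $t\ge0$. It either fails or succeeds.

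\begin{algorithm}[$\Search(Q,t)$]\label{search}
\mbox{}
\begin{enumerate}
\item If $S\cap Q=\emptyset$, succeed. Otherwise, if $t=0$, fail.
\item As long as there is a term $a$ such that $Q\setminus a\ne\emptyset$ and $\Search(Q\setminus a,t-1)$ succeeds, keep that call as a child and replace $Q$ with $Q\cap a$.
\item If now $S\cap Q=\emptyset$, succeed.
\item Call $\Search(C(Q,a),t-1)$ for every term $a$ of every clause open on $Q$. If one of these calls fails, fail. Otherwise, keep them all as children, record the current $Q$ as the \emph{core} of this call, and succeed.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{fail}
If $\Search(Q,t)$ fails, then $S\cap Q$ contains $2^t$ pairwise incompatible vectors. For $t\ge1$, the procedure runs in time $N^{O(t)}\poly(L)$.
\end{proposition}
\begin{proof}
The first assertion is clear for $t=0$. For $t\ge1$, failure occurs in Step 4. Let $Q'\subset Q$ be the zone at that moment, and suppose that $\Search(C(Q',a),t-1)$ fails. The clause of $a$ is open, so $Q'\setminus a\neq\emptyset$. Since Step 2 has ended, $\Search(Q'\setminus a,t-1)$ fails as well. By induction, each of these two disjoint zones contains $2^{t-1}$ pairwise incompatible solutions. By Lemma~\ref{cross}, all $2^t$ of them are pairwise incompatible.

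Each term causes at most one replacement in Step 2. Hence a call makes $O(N^2)$ direct recursive calls, and its remaining work takes time $\poly(L)$.
\end{proof}

We run $\Search(\Z^n,t)$ for $t=1,2,\dots$ until it succeeds. From now on, $t$ denotes this first successful budget. By Proposition~\ref{fail},
\begin{align}
1\le t\le\log 2\omega . \label{tbound}
\end{align}
The successful call, its children, their children, and so on form a rooted tree with $N^{O(t)}$ nodes. We regard each core as attached to its node. A core is \emph{below} another if its node is a proper descendant of the other's node. A \emph{chain} is a nonempty sequence of cores in which each core is below the preceding one.

\begin{proposition}\label{tree}
\begin{enumerate}
\item[(i)] Every vector of $S\cap\Z^n$ lies in a core.
\item[(ii)] Let $Q$ be a core, $\bm{y}\in S\cap Q$ and $\bm{z}\in Q\setminus S$, with $\bm{z}\le\bm{y}$. Then some core below $Q$ contains a vector $\bm{u}\in S$ with $\bm{z}\le\bm{u}\le\bm{y}$.
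\item[(iii)] A chain has at most $t$ members, and there are $N^{O(t)}$ chains.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider a solution in the input zone of a node. Either it is passed to a child in Step 2, or it remains in the zone, which then becomes a core. By induction on the budget, it lies in the core of that node or of a descendant. Applied to the root, this gives (i). Applied to the child $C(Q,a)$ and the vector $\bm{u}$ provided by Lemma~\ref{descent}, it gives (ii). Cores occur only at budgets $1,\dots,t$. A chain is determined by its last member and a subset of the at most $t-1$ ancestors of that member. This proves (iii).
\end{proof}

\subsection{Computation of a basis}

\begin{theorem}\label{thm:basis}
Let $G$ be the set of all vectors $\bm{g}^Q_j$, with $Q$ a core and $j\in[n]$, that belong to $S(A,B)$. Then $G$ generates $S(A,B)$. Consequently, a basis of $S(A,B)$ can be computed in time $N^{O(\log2\omega)}\poly(L)$.
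\end{theorem}
\begin{proof}
It suffices to show that, for $\bm{x}\in S(A,B)$ and $j$ with $x_j\neq\varepsilon$, there is $\bm{g}\in G$ such that
\begin{align}
g_j=0,\qquad x_j\otimes\bm{g}\le\bm{x}. \label{under}
\end{align}
Indeed, $\bm{x}$ is then the max-plus sum of these vectors $x_j\otimes\bm{g}$ over all such $j$.

First let $\bm{x}\in S\cap\Z^n$. By Proposition~\ref{tree}(i), some core contains a vector $\bm{y}\in S$ with $\bm{y}\le\bm{x}$ and $y_j=x_j$. Choose such a core $Q$ so that no core below it has this property. By Proposition~\ref{tree}(ii), the vector $\bm{y}[\{j\},\lambda]$ of \eqref{lower} belongs to $S$ for every $\lambda$. Letting $\lambda\to\infty$ gives $\bm{g}^Q_j\in S(A,B)$, and this vector satisfies \eqref{under}.

For a general $\bm{x}$, fix $\bm{v}\in S$ and put $\bm{x}^\lambda=\bm{x}\oplus(-\lambda)\otimes\bm{v}\in S$. For large $\lambda$, its $j$th entry is $x_j$. Rounding $(-x_j)\otimes\bm{x}^\lambda$ down gives an integer solution whose $j$th entry is $0$. Hence there is $\bm{g}\in G$ with $g_j=0$ and $x_j\otimes\bm{g}\le\bm{x}^\lambda$. As $G$ is finite, the same $\bm{g}$ occurs for arbitrarily large $\lambda$, and it satisfies \eqref{under}.

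The running time follows from Proposition~\ref{fail} and \eqref{tbound}.
\end{proof}

\begin{example}
Let $\mathcal{H}$ be a family of nonempty subsets of $[n-1]$, and consider the clauses $x_n\le\max_{k\in H}x_k$ for $H\in\mathcal{H}$; compare~\cite{AGK}. The set $S$ is the union of the min-plus linear sets $\{\bm{x}\mid x_n\le x_k\text{ for }k\in T\}$, where $T$ runs over the minimal transversals of $\mathcal{H}$. The supports of the basis vectors with finite last entry are the sets $T\cup\{n\}$. Thus Theorem~\ref{thm:basis} contains the quasi-polynomial enumeration of minimal transversals, first achieved by Fredman and Khachiyan~\cite{FK} with a slightly better exponent. Under the exponential time hypothesis, this enumeration has no output-polynomial algorithm~\cite{KKW}. Under the same hypothesis, a basis therefore cannot be computed in time polynomial in $L$ and $\gamma$.
\end{example}

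\section{Description of all solutions by min-plus linear sets}

A core may contain non-solutions, and its solutions need not lie in a single $P_\sigma$. To obtain a decomposition, we must produce a short list of selections such that each solution $\bm{x}$ satisfies one of them. We use the following observation:
\begin{align}
\begin{gathered}
\text{if } \bm{y}\le\bm{x} \text{ and } y_{h(r)}=x_{h(r)},\\
\text{then every term of $r$ that holds at $\bm{y}$ holds at $\bm{x}$.}
\end{gathered}\label{lift}
\end{align}
The plan is to move $\bm{x}$ down the tree while keeping the heads of most clauses fixed.

\subsection{Indices that serve a clause}

For a core $Q$, a clause $r$ and $l\in[n]$, let
\[
\beta^Q_{rl}=\max_{k\in K_r}\,(c_{rk}+g^Q_{kl})\in\Z\cup\{\varepsilon\}.
\]
We fix an index $k$ that attains this maximum and denote the corresponding term of $r$ by $a^Q_{rl}$.

\begin{definition}
The index $l$ \emph{$Q$-serves} the clause $r$ at $\bm{x}\in\Z^n$ if $x_{h(r)}\le\beta^Q_{rl}+x_l$.
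\end{definition}

This condition involves only $x_{h(r)}$ and $x_l$, and $\bm{x}$ need not belong to $Q$. For $l=h(r)$, it does not depend on $\bm{x}$ at all.

\begin{lemma}\label{serve}
Let $Q$ be a core, $\bm{y}\in S\cap Q$ and $r\in R$.
\begin{enumerate}
\item[(i)] If $l$ $Q$-serves $r$ at $\bm{y}$, then the term $a^Q_{rl}$ holds at $\bm{y}$.
\item[(ii)] Suppose that $h(r)\in J\subset[n]$ and that no index in $J$ $Q$-serves $r$ at $\bm{y}$. Then some core below $Q$ contains a vector $\bm{u}\in S$ that is at most $\bm{y}$ and agrees with $\bm{y}$ on $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $k$ is the index of $a^Q_{rl}$, then $y_{h(r)}\le c_{rk}+g^Q_{kl}+y_l\le c_{rk}+y_k$.

(ii) Let $\bm{z}=\bm{y}[J,\lambda]\in Q$. For large $\lambda$, we have
\[
\max_{k\in K_r}(c_{rk}+z_k)=\max\Bigl(\max_{k\in K_r}(c_{rk}+y_k)-\lambda,\ \max_{l\in J}(\beta^Q_{rl}+y_l)\Bigr)<y_{h(r)}=z_{h(r)}.
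\]
Hence $\bm{z}\notin S$. Proposition~\ref{tree}(ii) gives a solution $\bm{u}$ between $\bm{z}$ and $\bm{y}$ in a core below $Q$. It agrees with $\bm{y}$ on $J$ because $\bm{z}$ does.
\end{proof}

\begin{definition}\label{scheme}
A \emph{scheme} $\tau$ consists of a chain $Q_1,\dots,Q_s$, clauses $r_1,\dots,r_{s-1}$, and a set $D\subset[n]$ with $|D|\le2t$. For $\bm{x}\in\Z^n$, let
\[
J_\tau(\bm{x})=\{l\in[n]\mid \text{there is no $i<s$ such that $l$ $Q_i$-serves $r_i$ at $\bm{x}$}\}.
\]
The scheme is \emph{sound} for $\bm{x}$ if $D\subset J_\tau(\bm{x})$ and there is $\bm{y}\in S\cap Q_s$ that is at most $\bm{x}$ and agrees with $\bm{x}$ on $J_\tau(\bm{x})$. For $r\in R$ and $l\in D\cup\{h(r)\}$, the scheme \emph{settles $r$ at $\bm{x}$ through $l$} if $h(r)\in J_\tau(\bm{x})$ and $l$ $Q_s$-serves $r$ at $\bm{x}$.
\end{definition}

By Proposition~\ref{tree}(iii), there are $N^{O(t)}$ schemes.

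\begin{lemma}\label{sound}
If $\tau$ is sound for $\bm{x}$ and settles $r$ at $\bm{x}$ through $l$, then $a^{Q_s}_{rl}$ holds at $\bm{x}$.
\end{lemma}
\begin{proof}
Let $\bm{y}$ be as in Definition~\ref{scheme}. Both $h(r)$ and $l$ belong to $J_\tau(\bm{x})$, so $l$ $Q_s$-serves $r$ at $\bm{y}$. Now apply Lemma~\ref{serve}(i) and \eqref{lift}.
\end{proof}

The next proposition rests on a dichotomy. If some clause is served by few indices, we can give up those coordinates and descend in the tree. If all clauses are served by many indices, a small set $D$ serves many clauses.

\begin{proposition}\label{quarter}
For every $\bm{x}\in S\cap\Z^n$ and every nonempty $R'\subset R$, there is a scheme that is sound for $\bm{x}$ and settles at least $|R'|/4$ clauses of $R'$ at $\bm{x}$.
\end{proposition}
\begin{proof}
Let $w(l)$ be the fraction of the clauses of $R'$ whose head is $l$. This is a probability distribution on $[n]$. We construct cores $Q_i$, sets $J_i\subset[n]$ and vectors $\bm{y}^i\in S\cap Q_i$ such that $\bm{y}^i\le\bm{x}$ and $\bm{y}^i$ agrees with $\bm{x}$ on $J_i$. To start, let $Q_1$ be a core containing $\bm{x}$, and put $J_1=[n]$ and $\bm{y}^1=\bm{x}$.

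At stage $i$, let $H_i(r)$ be the set of indices in $J_i$ that $Q_i$-serve $r$ at $\bm{x}$. Suppose that some $r_i\in R'$ satisfies
\begin{align}
h(r_i)\in J_i\setminus H_i(r_i),\qquad w(H_i(r_i))<\frac1{2t}. \label{light}
\end{align}
Put $J_{i+1}=J_i\setminus H_i(r_i)$. This set contains $h(r_i)$. Since $\bm{y}^i$ and $\bm{x}$ agree on it, none of its elements $Q_i$-serves $r_i$ at $\bm{y}^i$. Lemma~\ref{serve}(ii) provides a core $Q_{i+1}$ below $Q_i$ and a vector $\bm{y}^{i+1}$ with the required properties.

The cores form a chain. Hence, at some stage $s\le t$, no clause of $R'$ satisfies \eqref{light}. At that stage,
\[
w(J_s)\ge1-\frac{s-1}{2t}>\frac12 .
\]
For any $D\subset J_s$ with $|D|\le 2t$, the constructed chain and clauses form a scheme $\tau$ with $J_\tau(\bm{x})=J_s$. The vector $\bm{y}^s$ shows that $\tau$ is sound for $\bm{x}$.

Draw $2t$ indices independently from $w$, and let $D$ consist of those that lie in $J_s$. Consider $r\in R'$ with $h(r)\in J_s$. If $h(r)\in H_s(r)$, then $r$ is settled through its head. Otherwise $w(H_s(r))\ge1/(2t)$, so $D$ meets $H_s(r)$, and $r$ is settled, with probability at least
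\[
1-\Bigl(1-\frac1{2t}\Bigr)^{2t}>\frac12 .
\]
More than half of the clauses of $R'$ have their heads in $J_s$. The expected number of settled clauses therefore exceeds $|R'|/4$, and some choice of $D$ is as required.
\end{proof}

Put $\rho=\lfloor\log_{4/3}N\rfloor+1$. We apply Proposition~\ref{quarter} repeatedly to the clauses not yet settled, and repeat a scheme if none remain. Since $(3/4)^\rho N<1$, we obtain the following.

\begin{corollary}\label{list}
For every $\bm{x}\in S\cap\Z^n$, there is a list of $\rho$ schemes, all sound for $\bm{x}$, such that every clause is settled at $\bm{x}$ by one of them.
\end{corollary}

\subsection{Merging the schemes}

There are only $N^{O(t\rho)}$ lists of $\rho$ schemes. However, a list proposes several terms for each clause, and trying all combinations would take exponential time. We avoid this by observing that each proposal is valid as long as the head coordinate is below a threshold. We may then always take the proposal with the highest threshold.

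Let $\tau$ be as in Definition~\ref{scheme}. For $r\in R$, $j=h(r)$ and $l\in D\cup\{j\}$, define
\[
\theta_{\tau,r,l}(\bm{x})=\min\Bigl(\eta,\ \min_{i<s}\bigl(x_{h(r_i)}-\beta^{Q_i}_{r_ij}-1\bigr)\Bigr),\qquad
\eta=\begin{cases}
x_l+\beta^{Q_s}_{rl}& \text{if } l\ne j,\\
+\infty&\text{if } l=j,\ \beta^{Q_s}_{rj}\ge0,\\
-\infty&\text{if } l=j,\ \beta^{Q_s}_{rj}<0.
\end{cases}
\]
Here $-\varepsilon=+\infty$, and an empty minimum is $+\infty$. For integer $\bm{x}$, the inequality $x_j\le x_{h(r_i)}-\beta^{Q_i}_{r_ij}-1$ says that $j$ does not $Q_i$-serve $r_i$. The inequality $x_j\le\eta$ says that $l$ $Q_s$-serves $r$. Therefore
\begin{align}
\tau\text{ settles $r$ at $\bm{x}$ through $l$}\quad\Longleftrightarrow\quad x_{h(r)}\le\theta_{\tau,r,l}(\bm{x}). \label{threshold}
\end{align}
Moreover, all the thresholds of $\tau$, for all clauses $r$, depend only on the coordinates in
\[
Z_\tau=D\cup\{h(r_1),\dots,h(r_{s-1})\},\qquad |Z_\tau|\le3t .
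\]

For a list $\Lambda$ of $\rho$ schemes and $\bm{x}\in\Z^n$, we define a selection $\sigma(\Lambda,\bm{x})$ as follows. For each clause $r$, choose $\tau\in\Lambda$ and $l$ that maximize $\theta_{\tau,r,l}(\bm{x})$, breaking ties by a fixed order. Then select the term $a^{Q}_{rl}$, where $Q$ is the last core of $\tau$.

\begin{lemma}\label{covers}
For every $\bm{x}\in S\cap\Z^n$, there is a list $\Lambda$ such that $\bm{x}\in P_{\sigma(\Lambda,\bm{x})}$.
\end{lemma}
\begin{proof}
Take the list of Corollary~\ref{list}, and let $r\in R$. By \eqref{threshold}, some threshold for $r$ is at least $x_{h(r)}$, and hence so is the largest. By \eqref{threshold} again, the chosen scheme settles $r$ through the chosen index. This scheme is sound for $\bm{x}$, so the selected term holds at $\bm{x}$ by Lemma~\ref{sound}.
\end{proof}

\begin{lemma}\label{count}
For each list $\Lambda$, the set $\{\sigma(\Lambda,\bm{x})\mid\bm{x}\in\Z^n\}$ has $N^{O(t\rho)}$ elements and can be computed in time $N^{O(t\rho)}\poly(L)$.
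\end{lemma}
\begin{proof}
Let $Z$ be the union of the sets $Z_\tau$ for $\tau\in\Lambda$, so that $|Z|\le3t\rho$. Every threshold is a minimum of constants $\pm\infty$ and functions $x_u+c$ with $u\in Z$ and $c\in\Z$. At most $3t\rho N$ such functions occur. Hence $\sigma(\Lambda,\bm{x})$ is determined by the truth values of at most $F=(3t\rho N)^2$ comparisons $x_u-x_v\le c$, with $u,v\in Z$, $u\ne v$ and $c\in\Z$. There are at most $2^N$ selections, so $\omega\le 2^N$. By \eqref{tbound}, we get $t\le N+1$ and $F=N^{O(1)}$.

Integer vectors with different truth values project to different regions of the arrangement of the hyperplanes $x_u-x_v=c+\frac12$ in $\R^Z$. The number of regions is at most
\[
\sum_{i=0}^{|Z|}\binom Fi\le(F+1)^{|Z|}=N^{O(t\rho)}.
\]
To list the selections, start with the zone $\Z^n$ and process the comparisons in turn. Split every current zone by the comparison, and discard the empty parts. The above bound applies to the number of zones at every stage. Finally, evaluate $\sigma(\Lambda,\bm{x})$ at one point of each zone.
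\end{proof}

\subsection{The decomposition theorem}

The preceding results combine into the following algorithm.

\begin{algorithm}\label{mainalg}
\mbox{}
\begin{enumerate}
\item Run $\Search(\Z^n,t)$ for $t=1,2,\dots$ until it succeeds.
\item Form all schemes of the resulting tree, and all lists $\Lambda$ of $\rho$ schemes.
\item For every list $\Lambda$, compute all selections $\sigma(\Lambda,\bm{x})$, $\bm{x}\in\Z^n$, by Lemma~\ref{count}.
\item Output the nonempty sets $P_\sigma$ for these selections.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{mainalg} outputs $N^{O(\log N\log2\omega)}$ min-plus linear sets whose union is $S$, and it runs in time $N^{O(\log N\log2\omega)}\poly(L)$. In particular,
\[
\omega\le\gamma\le N^{O(\log N\log2\omega)},
\]
and the running time is quasi-polynomial in $L$ and $\gamma$.
\end{theorem}
\begin{proof}
Every $P_\sigma$ is a min-plus linear subset of $S$, so the soundness of the schemes need not be tested. By Lemma~\ref{covers}, the output covers $S\cap\Z^n$. By Lemma~\ref{integer}, it covers $S$. Step 1 takes time $N^{O(t)}\poly(L)$. There are $N^{O(t\rho)}$ lists, and Lemma~\ref{count} bounds the work and the output for each. The bounds follow from \eqref{tbound} and $\rho=O(\log N)$.
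\end{proof}

The output also describes the solutions with entries $\varepsilon$. Such a solution is the limit of the vectors $\bm{x}^\lambda\in S$ in the proof of Theorem~\ref{thm:basis}, so it satisfies all terms of one of the output selections.

The inequality between $\gamma$ and $\omega$ remains true for real matrices. By Lemma~\ref{prime}, both numbers depend only on which sets of terms can hold while the others fail. This is decided by the signs of the weights of simple cycles, which are finitely many integer linear forms in the finite entries of $A$ and $B$. Any sign pattern of these forms attained by real entries is attained by integer entries.

Deciding whether the dimension of a solution set is at least a given number is NP-complete~\cite{GP}. Since each $P_\sigma$ is an ordinary polyhedron, linear programming gives the following.

\begin{corollary}
The dimension of $S$, and the infimum over $S$ of an ordinary linear function with rational coefficients, can be computed in time $N^{O(\log N\log2\omega)}$ times a polynomial in the input length.
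\end{corollary}

In two cases, a simpler search gives a better bound.

\begin{proposition}\label{simple}
A decomposition of $S$ into $N^{O(\omega)}$ sets $P_\sigma$ can be computed in time $N^{O(\omega)}\poly(L)$. For two-term systems, both exponents can be replaced with $O(\log2\omega)$.
\end{proposition}
\begin{proof}
Modify Step 4 of Algorithm~\ref{search} as follows: fail if some clause is open on $Q$, and otherwise succeed with the core $Q$. After a successful run, the cores cover $S\cap\Z^n$ as before, and each core is contained in a set $P_\sigma$. By Lemma~\ref{integer}, it remains to bound the budgets $b$ for which the modified procedure fails. For $b=0$, failure yields one solution. For $b\ge1$, let $Q$ be the zone in Step 4 and $r$ an open clause.

In general, failure yields $b+1$ pairwise incompatible solutions in the input zone. Indeed, Lemma~\ref{prime}(i) gives $\bm{z}\in Q\setminus S$, and after scaling, $\bm{z}$ is at most some vector of $S\cap Q$. Lemma~\ref{descent} gives a term $a$ of an open clause and $\bm{u}\in S\cap C(Q,a)$. The call on $Q\setminus a$ with budget $b-1$ failed, so this zone contains $b$ pairwise incompatible solutions. By Lemma~\ref{cross}, we can add $\bm{u}$ to them.

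For a two-term system, failure yields $2^b$ such solutions. For each term $a$ of $r$, the call on $Q\setminus a$ failed, so this zone contains $2^{b-1}$ pairwise incompatible solutions. In particular, $r$ has exactly two terms. By Lemma~\ref{prime}(iii), a solution that violates one of them is incompatible with a solution that violates the other.
\end{proof}

\section{Lower bounds}

\subsection{Systems associated with graphs}

Let $\Gamma=(V,E)$ be a simple graph with at least one edge, and let $\chi(\Gamma)$ be its chromatic number. We introduce a variable $z_e$ for each edge $e$ and a variable $y_{e,v}$ for each endpoint $v$ of $e$. Put $\delta(v,f)=1$ if $v\in f$, and $\delta(v,f)=-1$ otherwise. Let $S_\Gamma$ be the set of finite solutions of the two-term system
\begin{align}
z_e&\le\max(y_{e,v},y_{e,w}) &&(e=\{v,w\}\in E), \label{g1}\\
z_f&\le y_{e,v}+\delta(v,f) &&(e,f\in E,\ v\in e). \label{g2}
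\end{align}
The system formed by $q$ copies in disjoint variables has the solution set $S_\Gamma^q$. It has $3q|E|$ variables and at most $3q|E|^2$ equations, so $N\le54q^3|E|^4$.

\begin{proposition}\label{graph}
\begin{enumerate}
\item[(i)] We have $\gamma(S_\Gamma^q)\le\chi(\Gamma)^q$.
\item[(ii)] If $S_\Gamma^q$ is a union of $M$ min-plus linear sets, then $V^q$ is a union of $M$ products $I_1\times\dots\times I_q$ of independent sets of $\Gamma$. Hence every $W\subset V$ contains an independent set of size at least $|W|/M^{1/q}$.
\item[(iii)] There are $\omega(S_\Gamma^q)$ tuples in $V^q$, any two of which have adjacent vertices in some position.
\end{enumerate}
In particular, $\gamma(S_\Gamma)=\chi(\Gamma)$.
\end{proposition}
\begin{proof}
Say that a vector of $S_\Gamma$ \emph{marks} $v$ if $y_{e,v}<z_e$ for some edge $e\ni v$. We claim that at most one vertex is marked. Suppose that $y_{e,v}<z_e$ and $y_{f,w}<z_f$ with $v\ne w$. By \eqref{g2}, we have $z_f<z_e+\delta(v,f)$ and $z_e<z_f+\delta(w,e)$. Hence $\delta(v,f)+\delta(w,e)>0$, so $v\in f$ and $w\in e$. This gives $e=f=\{v,w\}$, contrary to \eqref{g1}.

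(i) Given an independent set $I$, select in each clause \eqref{g1} the term of an endpoint outside $I$. The resulting min-plus linear set contains every solution that marks no vertex or marks a vertex of $I$. A colouring therefore gives a cover of $S_\Gamma$ by $\chi(\Gamma)$ such sets, and their products cover $S_\Gamma^q$.

(ii) For $v\in V$, define a vector $\bm{x}^v$ by
\[
z_e=\begin{cases}0&\text{if } v\in e,\\-2&\text{if } v\notin e,\end{cases}\qquad
y_{e,w}=\begin{cases}-1&\text{if } w=v,\\1&\text{if } w\ne v.\end{cases}
\]
It satisfies \eqref{g1} and \eqref{g2}, and it violates $z_e\le y_{e,v}$ for every edge $e\ni v$. By Lemma~\ref{prime}(ii), we may assume that the $M$ sets are of the form $P_\sigma$. Given $\sigma$, let $I_i$ be the set of vertices $v$ for which no term $z_e\le y_{e,v}$ of \eqref{g1} is selected in the $i$th copy. This set is independent. If $(\bm{x}^{v_1},\dots,\bm{x}^{v_q})\in P_\sigma$, then $v_i\in I_i$ for all $i$. Thus the $M$ products cover $V^q$. One of them contains at least $|W|^q/M$ elements of $W^q$, which proves the second assertion.

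(iii) To a vector of $S_\Gamma^q$, assign the tuple of the vertices marked in the $q$ copies, with an arbitrary vertex where none is marked. If two vectors are incompatible, then by Lemma~\ref{prime}(iii) they violate different terms of a clause \eqref{g1} in some copy. In that copy, they mark the two endpoints of an edge.

The last assertion follows from (i) and (ii) with $q=1$.
\end{proof}

\subsection{The number of min-plus linear sets}

We use the following theorem of Frankl and Wilson~\cite{FW}. Let $p$ be a prime and $d\ge p$. Let $\mathcal{F}$ be a family of $d$-element subsets of $[2d]$ such that $|X\cap Y|\not\equiv d\pmod p$ for distinct $X,Y\in\mathcal{F}$. Then $|\mathcal{F}|\le\binom{2d}{p-1}$. Graphs of the kind used below separate the chromatic number from its vector relaxation in~\cite{KMS}, and the tensor argument is that of Lov\'asz~\cite{Lovasz}.

\begin{theorem}\label{thm:gap}
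For every integer $q\ge1$, there are two-term systems with arbitrarily large $N$ such that $\omega\le3^q$ and $\gamma\ge N^{q/225}$.
\end{theorem}
\begin{proof}
Let $p$ be a large prime and $d=\lfloor4p/3\rfloor$. The vertices of $\Gamma$ are the $d$-element subsets of $[2d]$, and two of them are adjacent if they have exactly $d-p$ common elements. Since $d<2p$, every independent set satisfies the hypothesis of the Frankl--Wilson theorem. As $p\to\infty$, the ratio $(p-1)/(2d)$ tends to $3/8$, whose binary entropy is less than $0.955$. Hence, for large $p$, every independent set has at most $|V|^{0.96}$ elements, and $N\le54q^3|E|^4\le|V|^9$. Proposition~\ref{graph}(ii) gives
\[
\gamma(S_\Gamma^q)\ge|V|^{0.04q}\ge N^{q/225}.
\]

Let $\bm{s}_v\in\{-1,1\}^{2d}$ be the sign vector of the subset $v$, and put $\mu=4p-2d\ge d$. For adjacent $v$ and $w$, the ordinary inner product of $\bm{s}_v$ and $\bm{s}_w$ is $-\mu$. Hence the unit vectors
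\[
\bm{u}_v=\frac{(\sqrt\mu,\ \bm{s}_v)}{\sqrt{\mu+2d}}
\]
are orthogonal for adjacent vertices, and the square of their first entry is at least $1/3$. To each tuple $(v_1,\dots,v_q)$ in Proposition~\ref{graph}(iii), assign the ordinary tensor product of $\bm{u}_{v_1},\dots,\bm{u}_{v_q}$. These $\omega(S_\Gamma^q)$ vectors are orthonormal, and the square of their first entry is at least $3^{-q}$. Bessel's inequality gives $\omega(S_\Gamma^q)\le3^q$.
\end{proof}

Thus $\gamma$ is not bounded by any polynomial in $N$ and $\omega$. The exponent $O(\log2\omega)$ in Proposition~\ref{simple} is optimal, and the exponent in Theorem~\ref{thm:main} is optimal up to the factor $\log N$.

\subsection{Computational complexity}

Since $\gamma(S_\Gamma)=\chi(\Gamma)$, deciding whether $\gamma\le3$ is NP-hard. The last theorem shows that even a decomposition of size polynomial in $L$ and $\gamma$ is out of reach. We use Zuckerman's theorem~\cite{Zuckerman}: for every $\xi>0$, it is NP-hard to approximate the chromatic number of a graph with $\nu$ vertices within the factor $\nu^{1-\xi}$.

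\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm decomposes $S$ into min-plus linear sets in time polynomial in $L$ and $\gamma$. Unless every problem in $\mathrm{NP}$ is solvable in quasi-polynomial time, no algorithm running in time quasi-polynomial in $L$ and $\gamma$ always returns a decomposition into $(L\gamma)^{O(1)}$ sets. Both statements hold for two-term systems.
\end{theorem}
\begin{proof}
An algorithm of either kind returns at most $(L\gamma)^c$ sets for some integer constant $c\ge1$. Let $\Gamma$ have $\nu$ vertices and chromatic number $\chi$. The system for $S_\Gamma^q$ has length $L\le(q\nu)^{c_0}$ for an absolute integer constant $c_0$. Fix $q=8cc_0$, so that $L^{c/q}\le\nu^{1/4}$ for $\nu\geq q$. By Proposition~\ref{graph}(i), we have $\gamma\le\chi^q\le\nu^q$. Hence the algorithm runs on this system in time polynomial, respectively quasi-polynomial, in $\nu$.

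Suppose that it returns $M$ sets. Then $M^{1/q}\le\nu^{1/4}\chi^c$. Repeatedly removing the independent sets given by Proposition~\ref{graph}(ii) shows that $\chi\le1+M^{1/q}\ln\nu$. Therefore the number $\hat\chi=\min(\nu,\,1+M^{1/q}\ln\nu)$ satisfies
\[
\chi\le\hat\chi\le\min(\nu,\ \nu^{1/3}\chi^c)
\]
for large $\nu$. If $\chi\ge\nu^{1/(3c)}$, then $\hat\chi/\chi\le\nu^{1-1/(3c)}$. Otherwise $\hat\chi\le\nu^{2/3}\le\nu^{1-1/(3c)}$. In both cases, $\hat\chi$ approximates $\chi$ within the factor $\nu^{1-1/(3c)}$, and the assertions follow from Zuckerman's theorem.
\end{proof}

\end{document}
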